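# Differentially Private Clipped-SGD: Exact Convergence with a Fixed Clipping Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gradient noise has a bounded central $\alpha$-th moment, DP-Clipped-SGD with a fixed clipping level $\lambda$ is known to reach only a neighborhood of the solution, of size $\sigma^\alpha/\max\{\lambda,\sigma\}^{\alpha-1}$. We show that this is not a barrier for the average of the iterates. In dimension $d\ge2$, the privacy noise keeps the iterates away from the solution, and their average behaves as if the clipping level were much larger. On strongly convex quadratics, the averaged method converges to the *exact* solution with high probability, for every fixed $\lambda$ and without any symmetry of the noise. Its rate is optimal even among methods that choose their clipping levels adaptively. For strongly convex functions with an $M$-Lipschitz Hessian and small $M$, the neighborhood shrinks to $\sigma(M\sigma/\mu^2)^{(\alpha-1)/(\alpha+1)}$, and no method that sees only clipped gradients does better. In dimension one, no improvement is possible even for quadratics. The upper and lower bounds match up to a polynomial in the condition number, and up to a logarithm when $d=2$.

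## 1 Introduction

Gradient clipping serves two purposes in stochastic optimization. It controls heavy-tailed noise (Sadiev et al., 2023), and it bounds the sensitivity of an update, so that Gaussian noise yields Differential Privacy (DP) (Abadi et al., 2016). The first purpose calls for a clipping level that grows with the number of steps. For the second, the level is usually held fixed.

Khah et al. (2025) analyze DP-Clipped-SGD with an arbitrary fixed level $\lambda$ and prove that its best iterate reaches a neighborhood of the solution with high probability. In the sharpest results of this type (Koloskova et al., 2023; Nekrasova et al., 2026), the neighborhood is governed by

$$b_\lambda:=\frac{\sigma^\alpha}{\max\{\lambda,\sigma\}^{\alpha-1}},\tag{1}$$

where $\sigma^\alpha$ bounds the central $\alpha$-th moment of the noise. Matching examples are known already among quadratics. The neighborhood is therefore regarded as the price of a fixed level, with the DP noise as a further cost.

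These analyses use step-sizes small enough to keep the iterates near the solution. However, a clipped gradient is also informative far away, because it retains its direction. Where $\|\nabla f(x)\|\approx\Lambda\gg\max\{\lambda,\sigma\}$, the mean direction is correct up to $(\sigma/\Lambda)^\alpha$. For a quadratic with curvature $\mu$, triangulation from such points would locate the minimizer up to $\sigma^\alpha/(\mu\Lambda^{\alpha-1})$, and this error tends to zero as the points recede. This suggests the following question:

> *Is the neighborhood really determined by the clipping level, or can DP-Clipped-SGD get below it with the level held fixed?*

**Our contribution.** We show that it can, with no change to the update rule. The DP noise moves the iterates to distant points, and averaging performs the triangulation. For a $\mu$-strongly convex objective, step-size $\gamma$ and DP noise $\mathcal N(0,\sigma_\omega^2I_d)$, the clipping bias of the average is governed by the *effective clipping level*

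$$\Lambda=\gamma\mu d\,\sigma_\omega^2/\lambda .$$

For quadratics in dimension $d\ge2$, a large step-size then gives exact convergence at the optimal rate $K^{-(\alpha-1)/(2\alpha)}$, with an extra logarithm if $d=2$. Exact convergence can also be obtained with both $\gamma$ and $\lambda$ fixed, simply by adding more DP noise.

For general objectives, the Lipschitz constant of the Hessian limits the useful values of $\Lambda$. We determine the resulting neighborhood and prove that it is optimal among all methods that observe clipped gradients. In dimension one, where a direction is only a sign, we prove that (1) cannot be improved.

## 2 Technical Preliminaries

We study the problem

$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]\big\}\tag{2}$$

with minimizer $x^\star$. We write $\mathrm{clip}(y,\lambda):=y/\max\{1,\|y\|/\lambda\}$ and let $R\ge\|x^0-x^\star\|$. Matrix norms are operator norms.

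**Assumptions.** The following conditions are imposed on all of $\mathbb R^d$, since our iterates deliberately leave the initial ball.

**Assumption 2.1.** The function $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for some $0<\mu\le L$. We set $\kappa:=L/\mu$.

**Assumption 2.2.** There is $M\ge0$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$.

Quadratics correspond to $M=0$. For the noise, we use the moment condition of Khah et al. (2025). It allows asymmetric noise whose law depends on $x$.

**Assumption 2.3.** There are $\sigma>0$ and $\alpha\in(1,2]$ such that $\mathbb E[\nabla f_\xi(x)]=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^\alpha\le\sigma^\alpha$.

**Type of convergence bounds.** We bound $\mu\|\hat x-x^\star\|$ for the output $\hat x$ with probability at least $1-\beta$. This quantity is within a factor $\kappa$ of $\|\nabla f(\hat x)\|$, so it is directly comparable with (1). It also controls $f(\hat x)-f(x^\star)\le\frac L2\|\hat x-x^\star\|^2$.

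The letters $c,C$ denote positive absolute constants, and $C_\kappa$ denotes a quantity of the form $C\kappa^C$. Their values may change between occurrences.

**Privacy.** We call $z:=\sigma_\omega/\lambda$ the *noise multiplier*. Each sample is used in one step, and replacing it changes that step's clipped gradient by at most $2\lambda$. For $\varepsilon,\delta\in(0,1)$, the Gaussian mechanism (Dwork and Roth, 2014, Theorem 3.22) therefore makes the entire trajectory $(\varepsilon,\delta)$-DP with respect to the replacement of one sample whenever $z\ge3\sqrt{\ln(1.25/\delta)}/\varepsilon$. This guarantee needs no composition over the steps.

## 3 Related Work

**Bias at a fixed clipping level.** Koloskova et al. (2023) prove matching upper and lower bounds of order (1) for $\alpha=2$. Khah et al. (2025) give high-probability upper bounds for $\alpha\in(1,2]$ with DP noise. Nekrasova et al. (2026) sharpen the non-private bounds, weaken the noise assumption, and give matching lower bounds. Suvorikova et al. (2026) show that a fixed level shifts the limit of averaged SGD with decreasing step-sizes. Compagnoni et al. (2026) study stationary laws of DP-SGD through diffusion approximations, under symmetric noise models.

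**Reducing the bias.** Error feedback can remove the bias (Zhang et al., 2024; Islamov et al., 2025), but it uses the gradients before they are clipped. The idea closest to ours is due to Chen et al. (2020), who reduce the bias by injecting extra noise *before* clipping. This is a form of dithering (Gray and Stockham, 1993). We show that the noise added *after* clipping already plays this role through the dynamics, and does so at the optimal rate. For scalar mean estimation, Lau and Scarlett (2026) recover a heavy-tailed mean from specially designed one-bit queries.

**Iterate averaging.** Averaging is classical (Polyak and Juditsky, 1992). For unclipped SGD with a constant step-size, the stationary mean is exact on quadratics and otherwise has a bias governed by the third derivative (Dieuleveut et al., 2020). The quadratic case rests on linearity of the mean update, which clipping destroys. Indeed, for the losses $\frac12\|x-\xi\|^2$, averaged normalized SGD with decreasing step-sizes converges to the geometric median of $\xi$ rather than its mean (Cardot et al., 2013).

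## 4 Main Results

We consider the usual DP-Clipped-SGD update and average the second half of the run.

> **Algorithm 1** (DP-Clipped-SGD with averaging)
>
> **Input:** $x^0$, integer $K\ge1$, step-size $\gamma>0$, clipping level $\lambda>0$, noise scale $\sigma_\omega=z\lambda$.
>
> 1. For $k=0,\dots,2K-1$, draw independent $\xi^k\sim\mathcal D$ and $\omega_k\sim\mathcal N(0,\sigma_\omega^2I_d)$, and set $x^{k+1}=x^k-\gamma\big(\mathrm{clip}(\nabla f_{\xi^k}(x^k),\lambda)+\omega_k\big)$.
> 2. Return $\bar x=\frac1K\sum_{k=K}^{2K-1}x^k$.

Our bounds involve the quantities

$$\tau:=z^2d,\qquad \Lambda:=\gamma\mu\lambda\tau,\qquad \Lambda_0:=80\Big(\sigma+\lambda\ln\Big(e+\frac\lambda\sigma\Big)\Big).\tag{3}$$

We also set $\ell:=\ln(eK/\beta)$, and we let $\iota:=1$ for $d\ge3$ and $\iota:=\ln(\Lambda/\sigma)$ for $d=2$.

**Upper bounds.** In the following theorem, $\Lambda$ takes the place of the clipping level.

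**Theorem 4.1** (Convergence of averaged DP-Clipped-SGD). *Let Assumptions 2.1–2.3 hold, and let $d\ge2$, $z\ge1$ and $\beta\in(0,1)$. Suppose that*

$$\tau\ge C\kappa^{10},\qquad \Lambda\ge\Lambda_0,\qquad K\ge C_\kappa\Big(\tau\ell^4+\frac R{\gamma\lambda}\Big).\tag{4}$$

*Then, with probability at least $1-\beta$,*

$$\mu\|\bar x-x^\star\|\le C_\kappa\left(\frac{\iota\,\sigma^\alpha}{\Lambda^{\alpha-1}}+\frac{M\Lambda^2}{\mu^2}+\Lambda z\sqrt{\frac{d+\ln(1/\beta)}K}\right).\tag{5}$$

The three terms are the clipping bias, the effect of a non-constant Hessian, and the statistical error.

The theorem has no upper bound on $\gamma$, and $\gamma\gg1/L$ is allowed. The first condition in (4) holds in large dimension. It can always be enforced by increasing $z$ by a factor of at most $C\kappa^5$, which only strengthens privacy.

Balancing the first term of (5) against each of the other two gives

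$$\Lambda_M:=\sigma\Big(\frac{\mu^2}{M\sigma}\Big)^{\frac1{\alpha+1}},\qquad \Lambda_K:=\sigma\Big(\frac K{z^2(d+\ln(1/\beta))}\Big)^{\frac1{2\alpha}},$$

with $\Lambda_M=\infty$ when $M=0$.

**Corollary 4.2** (Optimal step-size). *Choose $\gamma=\min\{\Lambda_M,\Lambda_K\}/(\mu\lambda\tau)$, and let the assumptions of Theorem 4.1 hold. Then, with probability at least $1-\beta$,*

$$\mu\|\bar x-x^\star\|\le C_\kappa\,\iota\,\sigma\max\left\{\Big(\frac{M\sigma}{\mu^2}\Big)^{\frac{\alpha-1}{\alpha+1}},\ \Big(\frac{z^2(d+\ln(1/\beta))}K\Big)^{\frac{\alpha-1}{2\alpha}}\right\}.\tag{6}$$

*If $\Lambda_M\ge\Lambda_0$, the last two conditions in (4) hold for all sufficiently large $K$. In particular, for a quadratic objective and any fixed $\lambda>0$, the bound tends to zero.*

The clipping level does not appear in (6). The gain is also not confined to quadratics. For example, fix $f$ and take $\alpha=2$ and $\lambda\le\sigma$. As $\sigma\to0$, the neighborhood in (6) has order $\iota\sigma^{4/3}$, whereas (1) has order $\sigma$.

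Since $\Lambda$ grows with $z$, the DP noise can remove the bias on its own.

**Corollary 4.3** (Exact convergence by adding noise). *Let Assumptions 2.1–2.3 hold with $M=0$ and $d\ge2$. Fix any $\gamma,\lambda>0$ and $\beta\in(0,1)$, and set $z=K^{1/(4\alpha+2)}$. For all sufficiently large $K$, with probability at least $1-\beta$,*

$$\|\bar x-x^\star\|=\mathcal O\big(\iota K^{-\frac{\alpha-1}{2\alpha+1}}\big),$$

*where the hidden constant does not depend on $K$.*

In this regime, the error and the privacy parameter $\varepsilon$ tend to zero together.

**Lower bounds.** A *clipped-gradient method* is any randomized algorithm that adaptively chooses points $x^k\in\mathbb R^d$, observes $\mathrm{clip}(\nabla f_{\xi^k}(x^k),\lambda)$, and eventually returns a point $\hat x$. It may know all constants in the assumptions, and its number of queries is unrestricted. All instances below have convex smooth losses $f_\xi$ and satisfy $\|x^\star\|\le\sigma/\mu$.

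**Theorem 4.4** (Unavoidable neighborhood). *Let $L\ge2\mu$, and consider either of the following cases:*

- *(a) $d\ge1$, $M>0$ and $\bar\Lambda:=\max\{\lambda,\sigma,\Lambda_M\}$;*
- *(b) $d=1$, $M=0$ and $\bar\Lambda:=\max\{\lambda,\sigma\}$.*

*For every clipped-gradient method, there is a problem satisfying Assumptions 2.1–2.3 on which $\mu\|\hat x-x^\star\|\ge c\,\sigma^\alpha/\bar\Lambda^{\alpha-1}$ with probability at least $1/2$.*

The exponent of $K$ in (6) is familiar from locally private mean estimation (Duchi et al., 2018). For completeness, we prove the corresponding lower bound in our model by a standard packing argument.

**Theorem 4.5** (Unavoidable rate). *Let $d\ge2$, $z\ge1$ and $K\ge z^2d$. Suppose a method makes $K$ queries with fresh samples, chooses both $x^k$ and $\lambda_k>0$ adaptively, and observes only $\mathrm{clip}(\nabla f_{\xi^k}(x^k),\lambda_k)+\mathcal N(0,z^2\lambda_k^2I_d)$. Then there is a problem satisfying Assumptions 2.1–2.3 with $L=\mu$ and $M=0$ on which, with probability at least $1/2$,*

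$$\mu\|\hat x-x^\star\|\ge c\,\sigma\,(z^2d/K)^{\frac{\alpha-1}{2\alpha}}.$$

Thus, at constant confidence, both terms of (6) are optimal up to the factor $C_\kappa\iota$. Table 1 lists the regimes.

**Table 1.** Neighborhood, effective clipping level and rate, up to factors $C_\kappa\iota$. In the omitted range $\max\{\lambda,\sigma\}<\Lambda_M<\Lambda_0$, the lower bound is within a factor $C\ln(e+\lambda/\sigma)$ of $b_\lambda$.

| Regime | Neighborhood | Optimal $\Lambda$ | Convergence rate |
|---|---|---|---|
| $d\ge2$, $M=0$ | $0$ | $\Lambda_K$ | $K^{-(\alpha-1)/(2\alpha)}$ |
| $d\ge2$, $\Lambda_0\le\Lambda_M<\infty$ | $\sigma(M\sigma/\mu^2)^{(\alpha-1)/(\alpha+1)}$ | $\Lambda_M$ | $K^{-1/2}$ |
| $d\ge2$, $\Lambda_M\le\max\{\lambda,\sigma\}$ | $b_\lambda$ cannot be improved | – | – |
| $d=1$, any $M$ | $b_\lambda$ cannot be improved | – | – |

**Comparison with the known results.** The strongly convex examples of Koloskova et al. (2023), Suvorikova et al. (2026, Appendix D.3) and Nekrasova et al. (2026, Appendix H.4) are scalar quadratics. They show that the root of $x\mapsto\mathbb E[\mathrm{clip}(\nabla f_\xi(x),\lambda)]$ is displaced from $x^\star$. Adding noise-free quadratic coordinates leaves this displacement unchanged, yet Corollary 4.2 gives exact convergence on the resulting problems. There is no contradiction, because that root describes the method only in the limit of small step-sizes.

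The upper bounds of Khah et al. (2025) hold under weaker assumptions than ours, but they concern the best iterate. The effect studied here is specific to the average. By inequality (9) below, each iterate with $k\ge\tau$ satisfies $\|x^k-x^\star\|\ge\Lambda/(40\mu)$ with probability at least $1-2^{-d}$. On quadratics, as $K$ grows, the individual iterates move away from $x^\star$ while their average approaches it.

*Proof sketch of Theorem 4.1.* We compare the method with a reference chain that uses exact gradients of the quadratic model of $f$. This chain is symmetric about $x^\star$, so its long-run average is unbiased. We transfer this property through the Poisson equation, a standard tool for time averages (see, e.g., Mattingly et al., 2010).

Two estimates are needed. First, a dimension-uniform density bound shows that the iterates rarely visit the region near $x^\star$ where clipping distorts the mean direction (Appendix C). Second, the solution of the Poisson equation must have controlled derivatives (Appendix D). This is delicate, because a clipped step is neutral in the radial direction and may expand near $x^\star$. We obtain contraction over blocks of $\tau$ steps, during which the DP noise changes the radial direction. ∎

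## 5 Conclusion

For averaged DP-Clipped-SGD in dimension at least two, the clipping bias depends on an effective level set by the step-size and the DP noise. The neighborhood vanishes for quadratics. For nearly quadratic objectives, its optimal size is determined by the Lipschitz constant of the Hessian.

We have not optimized the dependence on $\kappa$, which is a polynomial of high degree. Finding the sharp dependence remains open, as do extensions to subsampled mini-batches and to objectives without strong convexity.

## A Notation Table and Auxiliary Facts

In Appendices A–E, we work under the assumptions of Theorem 4.1 and measure distances in units of $\gamma\lambda$.

| Notation | Meaning |
|---|---|
| $X_k$ | $(x^k-x^\star)/(\gamma\lambda)$ |
| $\Pi(y)$ | $\mathrm{clip}(y,1)$ |
| $U_k$ | $\Pi(\nabla f_{\xi^k}(x^k)/\lambda)$ |
| $N_k$ | $-\omega_k/\sigma_\omega$ |
| $N$ | a generic standard Gaussian vector |
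| $A$ | $\gamma\nabla^2f(x^\star)$ |
| $T(y)$ | $y-\Pi(Ay)$ |
| $s$ | $\sigma/\lambda$ |
| $n$ | $\lfloor\tau\rfloor$ |
| $\rho(y)$, $\rho_k$ | $\sqrt{\tau^2+\lVert y\rVert^2}$ and $\rho(X_k)$ |
| $\mathcal F_k$, $\mathbb E_k$ | the history before step $k$, and expectation conditional on it |
| $D$ | the derivative of a map |

In this notation, Algorithm 1 reads

$$X_{k+1}=X_k-U_k+zN_k,\qquad\|U_k\|\le1,\tag{7}$$

and $\gamma\mu\tau=\Lambda/\lambda\ge80(1+s)$.

**Auxiliary facts.** We use the following standard facts (see Vershynin, 2018).

- For $0\le a\le1/4$, we have $\mathbb Ee^{a\|N\|^2}=(1-2a)^{-d/2}\le e^{2ad}$. Hence $1+\|N\|/\sqrt d$ has sub-Gaussian norm at most $C$.
- Consequently, if $|Z|\le a(1+\|N\|/\sqrt d)$ for some $a>0$, then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{Ct^2a^2}$ for all $t$.
- There is a set $\mathcal V$ of at most $5^d$ unit vectors such that $\|y\|\le2\max_{v\in\mathcal V}\langle v,y\rangle$ for all $y$.
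- The unit ball $B_1\subset\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$.

**Lemma A.1** (Consequence of Theorem 2.2 in Pisier, 1986). *If $G:\mathbb R^d\to\mathbb R$ is continuously differentiable and $\nabla G$ has polynomial growth, then for every $t\in\mathbb R$,*
$$\mathbb Ee^{t(G(N)-\mathbb EG(N))}\le\mathbb Ee^{\pi^2t^2\|\nabla G(N)\|^2/8}.$$

**Lemma A.2.** *Let $1\le m\le K$. For $K\le k<2K$, let $Z_k\in[0,1]$ be $\mathcal F_k$-measurable with $\mathbb E_{k-m}Z_k\le p$. Then $\sum_kZ_k\le2Kp+m\ln(1/\beta')$ with probability at least $1-\beta'$.*

*Proof.* Split the indices into residue classes modulo $m$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(\sum_{k\in I}Z_k)\le e^{2p|I|}$ for each class $I$. Hölder's inequality yields $\mathbb E\exp(\frac1m\sum_kZ_k)\le e^{2pK/m}$. Markov's inequality completes the proof. ∎

## B Bound for the Bias and Variance of the Clipped Direction

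Unlike the usual bounds, the next estimate improves as the mean gradient grows. For $t\ge0$ with $t\ne1$, define

$$q(t):=\min\left\{1,\ \frac s{\max\{1,t\}},\ \frac{s^\alpha}{\max\{1,t\}\,|t-1|^{\alpha-1}}\right\}.$$

**Lemma B.1.** *Let $g,b\in\mathbb R^d$ with $t:=\|g\|\ne1$, and put $m:=\max\{1,t\}$. Let $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^\alpha\le s^\alpha$. Then $W:=\Pi(g+b+\zeta)-\Pi(g)$ satisfies*
$$\|\mathbb EW\|+\mathbb E\|W\|^2\le40\big(\|b\|/m+q(t)\big).$$

*Proof.* Put $\psi(a):=\min\{a,a^2/|t-1|\}$, and note that $|t-1|\le m$. For any $w$, with $m':=\max\{1,\|g+w\|\}$,
$$\Pi(g+w)-\Pi(g)=\frac wm+\Big(1-\frac{m'}m\Big)\Pi(g+w).$$
This vector has norm at most $\min\{2,2\|w\|/m\}$, so its squared norm is at most $4\psi(\|w\|)/m$.

We have $D\Pi(g)=I$ for $t<1$ and $D\Pi(g)=t^{-1}(I-gg^\top/t^2)$ for $t>1$. In both cases $\|D\Pi(g)\|\le1/m$. We claim that
$$\|\Pi(g+w)-\Pi(g)-D\Pi(g)w\|\le6\psi(\|w\|)/m.$$

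- If $\|w\|>|t-1|/2$, the left side is at most $3\|w\|/m$, and $\|w\|\le2\psi(\|w\|)$.
- If $\|w\|\le|t-1|/2$ and $t<1$, the left side is zero.
- If $\|w\|\le|t-1|/2$ and $t>1$, every $y$ on the segment $[g,g+w]$ has $\|y\|\ge(t+1)/2$. There $\Pi(y)=y/\|y\|$ and $\|D^2\Pi(y)[w,w]\|\le2\|w\|^2/\|y\|^2$. The left side is thus at most $4\|w\|^2/t^2\le4\psi(\|w\|)/m$.

Now take $w=b+\zeta$. Since $\mathbb E\zeta=0$,
$$\|\mathbb EW\|+\mathbb E\|W\|^2\le\frac{\|b\|}m+\frac{10}m\,\mathbb E\psi(\|b+\zeta\|).$$
To finish, use $\psi(a_1+a_2)\le2a_1+4\psi(a_2)$, the bound $\psi(a)\le\min\{a,a^\alpha/|t-1|^{\alpha-1}\}$, and the trivial bound $\|\mathbb EW\|+\mathbb E\|W\|^2\le6$. ∎

Considering the cases $t\ge2$ and $t<2$ separately, we also obtain

$$q\le4q_1+q_2,\qquad q_1(t):=\min\{1,(s/t)^\alpha\},\qquad q_2(t):=\mathbb 1_{\{t<2,\ s<1\}}\min\{s,s^\alpha|t-1|^{1-\alpha}\}.\tag{8}$$

## C Missing Proofs: Location of the Iterates

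We first show that a bounded drift cannot concentrate the iterates.

**Lemma C.1.** *Let $Z_{k+1}=Z_k-U_k+zN_k$ in $\mathbb R^{d'}$, where $\|U_k\|\le1$ and $N_k$ is a standard Gaussian vector independent of $U_k$ and the preceding history taken together. Conditionally on the history at time $j$, the vector $Z_{j+k}$, $k\ge1$, has a density bounded by*
$$e^{2\sqrt{kd'}/z}\,(2\pi kz^2)^{-d'/2}.$$

*Proof.* We may take $j=0$. Let $\varphi_v$ be the density of $\mathcal N(0,vI_{d'})$. For $\|u\|\le1$ and $a>0$, we have $\|y-u\|^2\ge\|y\|^2/(1+a)-1/a$. With $a=(vd')^{-1/2}$, this gives
$$\varphi_v(y-u)\le(1+a)^{d'/2}e^{1/(2va)}\varphi_{v(1+a)}(y)\le e^{\sqrt{d'/v}}\,\varphi_{v(1+a)}(y).$$

The density of $Z_k$ at $y_0$ is $\mathbb E\varphi_{v_1}(Z_{k-1}-U_{k-1}-y_0)$, where $v_1=z^2$. Remove $U_{k-1}$ using the inequality above, and then integrate over $N_{k-2}$. The result is at most $e^{\sqrt{d'/v_1}}\,\mathbb E\varphi_{v_2}(Z_{k-2}-U_{k-2}-y_0)$ for a deterministic $v_2\ge v_1+z^2$.

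Repeating this step produces variances $v_i\ge iz^2$ and the bound $\exp(\sum_{i<k}\sqrt{d'/v_i})\sup\varphi_{v_k}$. The claim follows from $\sum_{i<k}i^{-1/2}\le2\sqrt k$. ∎

For such a process in $\mathbb R^d$, for $1\le k\le\tau$ and for every Borel set $E$, the lemma gives

$$\mathbb P\{Z_{j+k}\in E\mid\text{history at time }j\}\le\Big(\frac{13}{\sqrt{k\tau}}\Big)^d\,\frac{\mathrm{vol}(E)}{\mathrm{vol}(B_1)},\tag{9}$$

because $e^{5/2}<13$. We can also apply the lemma to the projection onto $v^\perp$ for a fixed $v\ne0$. Here $d'=d-1\ge d/2$, and $\sqrt2\,e^{2\sqrt2+1/2}<40$, so

$$\mathbb P\{\mathrm{dist}(Z_k,\mathbb Rv)\le t\}\le\min\Big\{1,\Big(\frac{40t}{\sqrt{k\tau}}\Big)^{d-1}\Big\}\le\frac{40t}{\sqrt{k\tau}}.\tag{10}$$

**Lemma C.2.** *For $k\ge n$, we have $\mathbb E_{k-n}\,q(\|AX_k\|)\le C\iota(\sigma/\Lambda)^\alpha$.*

*Proof.* Put $t_0:=\gamma\mu\tau/20$. Then $s/t_0=20\sigma/\Lambda$, and $\Lambda\ge\Lambda_0$ gives $t_0\ge4s+4\ln(e+1/s)$. By (9), $n\ge\tau/2$ and $\det A\ge(\gamma\mu)^d$, the conditional density of $\|AX_k\|$ at $t$ is at most $d\,t^{d-1}/t_0^d$. We bound the two terms in (8).

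The expectation of $q_1$ is at most
$$(s/t_0)^\alpha+\int_0^{t_0}q_1(t)\,\frac{d\,t^{d-1}}{t_0^d}\,\mathrm dt.$$
For $d\ge3$, the integral is at most $\frac d{d-\alpha}(s/t_0)^\alpha\le3(s/t_0)^\alpha$. For $d=2$, splitting it at $t=s$ gives the bound $(1+2\ln(t_0/s))(s/t_0)^\alpha$.

The term $q_2$ is present only if $s<1$, and then $\int q_2\le2s^\alpha\ln(e/s)$. On $[0,2]$, the density is at most $\frac d2(2/t_0)^d$. For $d\ge3$, this is at most $12/t_0^3$, and $\ln(e/s)\le t_0$. For $d=2$, it equals $4/t_0^2$, and $\ln(e/s)\le\ln(t_0/s)\le\iota$. In both cases, the expectation of $q_2$ is at most $C\iota s^\alpha/t_0^2\le C\iota(s/t_0)^\alpha$. ∎

Next, we show that the iterates do not go much farther than $\tau$.

**Lemma C.3.** *There is an absolute constant $c_0\in(0,1]$ such that, with $\nu:=c_0/(\sqrt\kappa\,\tau)$,*
$$\mathbb E_j\,e^{\nu\rho_{j+k}}\le C\sqrt\kappa\qquad\text{on the event }\{k\ge16\sqrt\kappa\,\rho_j\}.$$

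*Proof.* Put $g:=\nabla f(x^k)/\lambda$. Then $g=\gamma\bar HX_k$ for a symmetric matrix $\bar H$ with $\mu I\preceq\bar H\preceq LI$. Therefore
$$\|g\|\ge(1+s)\|X_k\|/\tau,\qquad\langle g,X_k\rangle\ge\kappa^{-1/2}\|g\|\,\|X_k\|.$$

Call $X_k$ *far* if $\|X_k\|\ge80\sqrt\kappa\,\tau$. In that case, Lemma B.1 with $b=0$ gives
$$\big\|\mathbb E_kU_k-g/\|g\|\big\|\le40s/\|g\|\le1/(2\sqrt\kappa).$$
Hence $\langle\mathbb E_kU_k,X_k\rangle\ge\rho_k/(4\sqrt\kappa)$ when $X_k$ is far.

Let $V:=X_{k+1}-X_k$ and $\Delta:=\rho_{k+1}-\rho_k$. We have $|\Delta|\le\|V\|$ and $\mathbb E_k\|V\|^2\le2\tau$. Concavity of the square root gives $\Delta\le(2\langle X_k,V\rangle+\|V\|^2)/(2\rho_k)$. Thus $\mathbb E_k\Delta\le2$ always, and $\mathbb E_k\Delta\le-1/(8\sqrt\kappa)$ when $X_k$ is far.

Since $\|V\|\le\sqrt\tau(1+\|N_k\|/\sqrt d)$ and $\nu\le\tau^{-1/2}$, we have $\mathbb E_k[\|V\|^2e^{\nu\|V\|}]\le C\tau$. For small enough $c_0$, it follows that
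$$\mathbb E_ke^{\nu\Delta}\le1+\nu\,\mathbb E_k\Delta+C\nu^2\tau\le1+\nu\,\mathbb E_k\Delta+\frac\nu{16\sqrt\kappa}.$$
When $X_k$ is not far, $e^{\nu\rho_k}\le C$. So in all cases
$$\mathbb E_ke^{\nu\rho_{k+1}}\le\Big(1-\frac\nu{16\sqrt\kappa}\Big)e^{\nu\rho_k}+C\nu.$$
Iterating gives $\mathbb E_je^{\nu\rho_{j+k}}\le\exp\big(\nu\rho_j-\nu k/(16\sqrt\kappa)\big)+C\sqrt\kappa$, which proves the claim. ∎

## D Missing Proofs: The Reference Chain

For $u\in\mathbb R^d$ and independent standard Gaussian vectors $N_1,N_2,\dots$, define
$$u_0=u,\qquad Y_k=u_{k-1}+zN_k,\qquad u_k=T(Y_k).$$
The map $T$ is odd, globally Lipschitz, and smooth outside the null set $\{\|Ay\|=1\}$. Hence $J_k:=DT(Y_k)\cdots DT(Y_1)$ is defined almost surely. We set $J_0:=I$. The bounds (9) and (10) apply to $(Y_k)$, with $Y_0:=u$ and zero drift in the first step.

The proof of the next lemma uses the product expansion of Khasminskii (1959) in Step 1. Step 2 uses a persistence-of-excitation argument from adaptive filtering (cf. Sondhi and Mitra, 1976).

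**Lemma D.1.** *For all $u,v\in\mathbb R^d$, we have $\sum_{k\ge0}\mathbb E\|J_kv\|\le C_\kappa\,\rho(u)\|v\|$.*

*Proof.* Put $w_k:=A^{1/2}J_kv$ and normalize $v$ so that $\|w_0\|=1$. Then
$$w_k=(I-S_k)w_{k-1},\qquad S_k:=A^{1/2}D\Pi(AY_k)A^{1/2},\qquad0\preceq S_k\preceq\frac\kappa{\|Y_k\|}I.$$
We first analyze one block of $n$ steps.

**Step 1: expansion is rare.** Define
$$\chi_k:=\frac\kappa{\|Y_k\|}\mathbb 1_{\{\|Y_k\|<\kappa\}},\qquad\mathcal E_k:=\prod_{j\le k}(1+\chi_j).$$
Then $\|w_k\|\le\mathcal E_k$. Since $d\ge2$, inequality (9) gives $\mathbb P\{\|Y_{j+i}\|\le t\mid N_1,\dots,N_j\}\le169t^2/(i\tau)$ for $1\le i\le n$. Integrating this tail bound, we get
$$\mathbb E[\chi_{j+i}\mid N_1,\dots,N_j]\le\frac{338\kappa^2}{i\tau},\qquad\mathbb E\|Y_i\|^{-1}\le\frac{26}{\sqrt{i\tau}}.$$

Put $\epsilon:=338\kappa^2(1+\ln\tau)/\tau\le3380\,\kappa^2\tau^{-9/10}$. By taking the constant in $\tau\ge C\kappa^{10}$ large, we may assume that $\epsilon\kappa^7$ is below any prescribed absolute constant.

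Expand the product $\mathcal E_n$ and condition successively, starting from the last factor. The terms of degree $i$ have total expectation at most $\epsilon^i$. Therefore $\mathbb E\mathcal E_n\le1+2\epsilon$. We also have $\mathbb P\{\min_{1\le k\le n}\|Y_k\|<\kappa\}\le\epsilon\le1/4$.

**Step 2: contraction when $\|u\|\le6\sqrt\kappa\,\tau$.** Define
$$\Sigma:=\sum_{k=1}^n\|S_k\|,\qquad G:=\sum_{k=1}^n\|S_k^{1/2}w_0\|^2,\qquad Q:=\sum_{k=1}^n\|S_k^{1/2}w_{k-1}\|^2.$$
Suppose that $\|Y_k\|\ge\kappa$ for all $1\le k\le n$. Then $0\preceq S_k\preceq I$, so $\|w_n\|^2\le1-Q$. Cauchy–Schwarz gives $\|w_k-w_0\|\le\sqrt{\Sigma Q}$. The triangle inequality in $\ell_2$ then gives $\sqrt G\le(1+\Sigma)\sqrt Q$. Thus
$$\|w_n\|^2\le1-\frac G{(1+\Sigma)^2}.$$
By Step 1, $\mathbb E\Sigma\le52\kappa$. Hence $\Sigma\le208\kappa$ with probability at least $3/4$.

To bound $G$ from below, note that $\|Av\|^2\ge\gamma\mu$. If $\|AY_k\|<1$, then $\|S_k^{1/2}w_0\|^2=\|Av\|^2\ge1/\tau$. Otherwise,
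$$\|S_k^{1/2}w_0\|^2=\frac{\|Av\|^2\,\mathrm{dist}(AY_k,\mathbb RAv)^2}{\|AY_k\|^3}\ge\frac{\mathrm{dist}(Y_k,\mathbb Rv)^2}{\kappa^3\|Y_k\|^3}.$$

Call an index $k\in[n/2,n]$ *good* if $\mathrm{dist}(Y_k,\mathbb Rv)\ge\tau/1280$ and $\|Y_k\|\le128\sqrt\kappa\,\tau$. By (10) and $\mathbb E\|Y_k\|\le\|u\|+2\tau$, each index fails to be good with probability at most $1/8$. So with probability at least $3/4$, at least half of these indices are good, and then $G\ge c\kappa^{-9/2}$.

The three events used in this step hold together with probability at least $1/4$. On their intersection, $\mathcal E_n=1$ and $\|w_n\|\le1-c\kappa^{-13/2}$. Elsewhere $\|w_n\|\le\mathcal E_n$. Therefore

$$\mathbb E\|w_n\|\le1+2\epsilon-\eta,\qquad\eta:=c\kappa^{-13/2}.\tag{11}$$

**Step 3: drift of the position.** For every $u$, we have $\mathbb E\|u_n\|\le\|u\|+2\tau$.

Now let $\|u\|>6\sqrt\kappa\,\tau$. For all $y$, we have $\langle y,\Pi(Ay)\rangle\ge\kappa^{-1/2}(\|y\|-\tau)$, because the left side is nonnegative and $\|y\|\ge\tau$ implies $\|Ay\|\ge1$. Also, $\mathbb E\|Y_k\|\ge\|\mathbb EY_k\|\ge\|u\|-\tau$ for $k\le n$. Hence
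$$\mathbb E\|u_k\|^2\le\mathbb E\|u_{k-1}\|^2+\tau+1-2\kappa^{-1/2}(\|u\|-2\tau)\le\mathbb E\|u_{k-1}\|^2-\kappa^{-1/2}\|u\|.$$
Summing over the block and taking a square root gives $\mathbb E\|u_n\|\le\|u\|-\tau/(4\sqrt\kappa)$.

For arbitrary $u$, write $\mathcal E_n-1=\sum_{k\le n}\mathcal E_{k-1}\chi_k$. On $\{\chi_k>0\}$, the conditional expectation of $\|u_n\|$ given $N_1,\dots,N_k$ is at most $\kappa+2\tau\le3\tau$. It follows that

$$\mathbb E\big[\|w_n\|\|u_n\|\big]\le\mathbb E\|u_n\|+3\tau\,\mathbb E[\mathcal E_n-1]\le\mathbb E\|u_n\|+6\epsilon\tau.\tag{12}$$

**Step 4: summation over blocks.** Let $B:=3/\eta$ and $\Psi(u,w):=\|w\|(B+\|u\|/\tau)$. By Step 1, we may assume that $(2B+6)\epsilon\le1/(8\sqrt\kappa)$. Steps 1–3 give
$$\mathbb E\Psi(u_n,w_n)-\Psi(u,w_0)\le(2B+6)\epsilon-\begin{cases}1,&\|u\|\le6\sqrt\kappa\,\tau,\\ 1/(4\sqrt\kappa),&\|u\|>6\sqrt\kappa\,\tau.\end{cases}$$
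By homogeneity, $\mathbb E\Psi(u_n,w_n)\le\Psi(u,w_0)-\|w_0\|/(8\sqrt\kappa)$ for every initial pair $(u,w_0)$.

The pair $(u_k,w_k)$ is a Markov chain, so $\sum_{j\ge0}\mathbb E\|w_{jn}\|\le8\sqrt\kappa\,\Psi(u,w_0)$. Step 1 gives $\mathbb E\|w_{jn+k}\|\le2\,\mathbb E\|w_{jn}\|$ for $0\le k<n$. Thus
$$\sum_{k\ge0}\mathbb E\|w_k\|\le16\sqrt\kappa\,(B\tau+\|u\|)\|w_0\|.$$
Passing from $w_k$ back to $J_kv$ costs a factor $\sqrt\kappa$. ∎

This lemma allows us to solve the Poisson equation.

**Lemma D.2.** *There is a smooth map $\Phi:\mathbb R^d\to\mathbb R^d$ such that $h(y):=y+\Phi(T(y))$ satisfies $\mathbb Eh(u+zN)=\Phi(u)$ for all $u$, and*

$$\|\Phi(u)\|\le C_\kappa\rho(u)^2,\qquad\|D\Phi(u)\|\le C_\kappa\rho(u),\qquad\|D^2\Phi(u)[v,v]\|\le C_\kappa\rho(u)\|v\|^2.\tag{13}$$

*Moreover, $h=F+h_0$, where $F$ is smooth and $\|DF(y)\|+\|h_0(y)\|\le C_\kappa\rho(y)$.*

*Proof.* Let $\Phi_k(u):=\mathbb Eu_k$. Since $T$ is odd and the noise is symmetric, $\Phi_k(0)=0$.

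The map $u\mapsto u_k$ is Lipschitz with a deterministic constant. At each fixed $u$, it is almost surely differentiable with derivative $J_k$. By dominated convergence, the derivative of $\Phi_k$ in direction $v$ is $\mathbb EJ_kv$. Integrating Lemma D.1 along a segment gives
$$\sum_{k\ge0}\|\Phi_k(u)-\Phi_k(u')\|\le C_\kappa\max\{\rho(u),\rho(u')\}\,\|u-u'\|.$$
Taking $u'=0$ shows that $\Phi:=\sum_{k\ge0}\Phi_k$ converges absolutely and satisfies the first bound in (13).

Summing the identities $\Phi_{k+1}(u)=\mathbb E\Phi_k(T(u+zN))$ gives $\Phi(u)=\mathbb Eh(u+zN)$. Thus $\Phi$ is the Gaussian convolution of a function of quadratic growth, and it is smooth. The displayed inequality now gives the second bound in (13).

Set $F(y):=y+\Phi(y)$ and $h_0(y):=\Phi(T(y))-\Phi(y)$. Their bounds follow from the bound on $D\Phi$ and from $\|T(y)-y\|\le1$. Differentiating the Gaussian kernel, we obtain
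$$D^2\Phi(u)[v,v]=\frac1z\,\mathbb E\big[\langle N,v\rangle\,DF(u+zN)v\big]+\frac1{z^2}\,\mathbb E\big[(\langle N,v\rangle^2-\|v\|^2)\,h_0(u+zN)\big].$$
The last bound in (13) follows from Cauchy–Schwarz, $z\ge1$, and $\mathbb E\rho(u+zN)^2=\rho(u)^2+\tau\le2\rho(u)^2$. ∎

## E Rate and Neighborhood for Averaged DP-Clipped-SGD

*Proof of Theorem 4.1.* All sums below run over $K\le k<2K$. By (7) and Lemma D.2, $\mathbb E_kh(X_{k+1})=\mathbb E_k\Phi(X_k-U_k)$. Define
$$\theta_k^u:=h(X_{k+1})-\mathbb E_kh(X_{k+1}),\qquad\theta_k^b:=\mathbb E_k\Phi(X_k-U_k)-\Phi(T(X_k)).$$
Since $X_k=h(X_k)-\Phi(T(X_k))$, we have

$$\sum_kX_k=\underbrace{h(X_K)-h(X_{2K})}_{\text{①}}+\underbrace{\sum_k\theta_k^u}_{\text{②}}+\underbrace{\sum_k\theta_k^b}_{\text{③}}.\tag{14}$$

We bound these terms on the intersection of four events, each of probability at least $1-\beta/4$. The constant in the last condition of (4) is chosen after all the others.

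**Size of the iterates.** By (4), $K/2\ge16\sqrt\kappa\,\rho_0$. Lemma C.3, Markov's inequality and a union bound give the first event, on which
$$\rho_k\le\bar\rho:=\nu^{-1}\ln(C\sqrt\kappa\,K/\beta)\le C_\kappa\tau\ell\qquad\text{for all }K/2\le k\le2K.$$

Let $m:=\lceil16\sqrt\kappa\,\bar\rho\rceil$, which is at most $K/2$ by (4). Put
$$Z_k:=\min\{1,\rho_k^2/\bar\rho^2\}\,\mathbb 1_{\{\rho_{k-m}\le\bar\rho\}}.$$
Since $\rho_k^2\le2\nu^{-2}e^{\nu\rho_k}$, Lemma C.3 gives $\mathbb E_{k-m}Z_k\le C_\kappa\tau^2/\bar\rho^2$. Lemma A.2 provides the second event. On the first two events together,

$$\sum_k\rho_k^2=\bar\rho^2\sum_kZ_k\le C_\kappa(K\tau^2+\tau^3\ell^4)\le C_\kappa K\tau^2.\tag{15}$$

**Upper bound for ①.** By (13) and $K\ge\tau\ell^4$,
$$\|\text{①}\|\le C_\kappa\tau^2\ell^2\le C_\kappa\,\tau z\sqrt{dK}.$$

**Upper bound for ②.** Fix a unit vector $v$, and write $h(X_{k+1})=F(X_k+zN_k)+r_k$. By Lemma D.2,
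$$\|r_k\|\le C_\kappa(\rho_k+z\|N_k\|)\le C_\kappa\rho_k\big(1+\|N_k\|/\sqrt d\big).$$
Hence $\mathbb E_k\exp(t\langle v,r_k-\mathbb E_kr_k\rangle)\le\exp(C_\kappa t^2\rho_k^2)$ for all $t$.

The function $G(N):=\langle v,F(X_k+zN)\rangle$ satisfies $\|\nabla G(N)\|^2\le C_\kappa z^2(\rho_k^2+z^2\|N\|^2)$. We apply Lemma A.1 to $G$, bound the resulting Gaussian expectation using Appendix A, and note that $z^2d\le\rho_k^2$. Combining the two parts by Cauchy–Schwarz gives
$$\mathbb E_k\exp(t\langle v,\theta_k^u\rangle)\le\exp(C_\kappa t^2z^2\rho_k^2)\qquad\text{for }0\le t\le\frac1{C_\kappa z^2}.$$

Let $a:=d\ln5+\ln(4/\beta)$ and $t:=\sqrt a/(z\tau\sqrt K)$. This value of $t$ is admissible by (4), because $tz^2\le\sqrt{a/K}$ and $a\le C\tau\ell$. Markov's inequality for the exponential supermartingale shows that
$$\langle v,\text{②}\rangle\le C_\kappa tz^2\sum_k\rho_k^2+a/t$$
with probability at least $1-e^{-a}$. A union bound over $v\in\mathcal V$ gives the third event. Together with (15), it implies
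$$\|\text{②}\|\le C_\kappa\,\tau z\sqrt{K(d+\ln(1/\beta))}.$$

**Upper bound for ③.** Put $W_k:=U_k-\Pi(AX_k)$, so that $X_k-U_k=T(X_k)-W_k$ and $\|W_k\|\le2$. Taylor's formula and (13) give
$$\|\theta_k^b\|\le C_\kappa\rho_k\big(\|\mathbb E_kW_k\|+\mathbb E_k\|W_k\|^2\big).$$

Almost surely $\|AX_k\|\ne1$, so we may apply Lemma B.1 with $g=AX_k$ and $b=\nabla f(x^k)/\lambda-AX_k$. Assumption 2.2 gives $\|b\|\le M\gamma^2\lambda\|X_k\|^2/2$, while $\|g\|\ge\gamma\mu\|X_k\|$. With $Q_k:=q(\|AX_k\|)$, we obtain
$$\|\theta_k^b\|\le C_\kappa\Big(\frac{M\gamma\lambda}\mu\,\rho_k^2+\rho_kQ_k\Big).$$

If $\|X_k\|\le\tau$, then $\rho_kQ_k\le2\tau Q_k$. Otherwise $\|AX_k\|\ge\Lambda\|X_k\|/(\lambda\tau)\ge2$, and (8) gives
$$\rho_kQ_k\le8\|X_k\|\Big(\frac{\sigma\tau}{\Lambda\|X_k\|}\Big)^\alpha\le8\tau(\sigma/\Lambda)^\alpha.$$

Lemmas C.2 and A.2 provide the fourth event, on which $\sum_kQ_k\le CK\iota(\sigma/\Lambda)^\alpha+\tau\ln(4/\beta)$. Using (15), $\gamma\lambda\tau=\Lambda/\mu$ and $\tau^2\ell\le\tau z\sqrt{dK}$, we conclude that
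$$\|\text{③}\|\le C_\kappa K\tau\Big(\iota\Big(\frac\sigma\Lambda\Big)^\alpha+\frac{M\Lambda}{\mu^2}\Big)+C_\kappa\,\tau z\sqrt{dK}.$$

Finally, $\mu(\bar x-x^\star)=\frac\Lambda{\tau K}\sum_kX_k$. Substituting the three bounds into (14) proves (5). ∎

*Proof of Corollary 4.2.* The chosen step-size gives $\Lambda=\min\{\Lambda_M,\Lambda_K\}$. For $\Lambda\le\Lambda_M$, the second term in (5) is at most $\sigma^\alpha/\Lambda^{\alpha-1}$. For $\Lambda\le\Lambda_K$, the same holds for the third term. Substituting the value of $\Lambda$ gives (6). The last claim follows from $\Lambda_K\to\infty$ and $R/(\gamma\lambda)=\tau\mu R/\Lambda$. ∎

*Proof of Corollary 4.3.* Both $\tau$ and $\Lambda$ have order $K^{1/(2\alpha+1)}$, so (4) holds for large $K$. The two nonzero terms in (5) have orders $\iota z^{-2(\alpha-1)}$ and $z^3K^{-1/2}$. Both are $\mathcal O(\iota K^{-(\alpha-1)/(2\alpha+1)})$. ∎

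## F Missing Proofs: Lower Bounds

Both proofs use the following observation. Suppose a random vector takes two values at distance at most $a$, one of them with probability $p$. Then its central $\alpha$-th moment is at most $(p(1-p)^\alpha+(1-p)p^\alpha)a^\alpha\le2pa^\alpha$.

*Proof of Theorem 4.4.* Let $r:=6\bar\Lambda/\mu$ and $p:=\frac18(\sigma/(\mu r))^\alpha\le1/48$, and let $e_1$ be the first coordinate vector. The first problem draws
$$f_0(x)=\frac\mu2\|x\|^2\ \text{ with probability }1-p,\qquad f_1(x)=\frac\mu2\|x-re_1\|^2\ \text{ with probability }p.$$
Its objective is quadratic, with minimizer $pre_1$.

In each case, we construct a second problem with losses $\tilde f_0,\tilde f_1$, drawn with the same probabilities. It will satisfy Assumptions 2.1 and 2.2 and have three further properties:

1. $\mathrm{clip}(\nabla\tilde f_i(x),\lambda)=\mathrm{clip}(\nabla f_i(x),\lambda)$ for all $x$ and $i\in\{0,1\}$.
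2. $\|\nabla\tilde f_1(x)-\nabla\tilde f_0(x)\|\le2\mu r$ for all $x$.
3. The distance between the two minimizers lies in $[cpr,pr]$.

By Property 2, the noise has central $\alpha$-th moment at most $8p(\mu r)^\alpha=\sigma^\alpha$, and the same holds for the first problem. By Property 1, the output of any clipped-gradient method has the same law on both problems. By Property 3, on one of them its error is at least $cpr/2$ with probability at least $1/2$. Since $\mu pr\ge\sigma^\alpha/(48\bar\Lambda^{\alpha-1})$, this proves the theorem. Both minimizers have norm at most $2pr\le\sigma/\mu$.

**Case (a).** Fix a smooth convex function $\phi$ on $[0,\infty)$ with $\phi=0$ on $[0,1/4]$ and $\phi'=c_1>0$ on $[1/2,\infty)$. Put $\psi(y):=\phi(\|y\|)$. With $\hat y:=y/\|y\|$,
$$\nabla^2\psi(y)=\phi''(\|y\|)\,\hat y\hat y^\top+\frac{\phi'(\|y\|)}{\|y\|}\big(I-\hat y\hat y^\top\big),$$
and this vanishes for $\|y\|\le1/4$. After scaling $\phi$ by an absolute constant, we have $c_1\le1$ and $0\preceq\nabla^2\psi\preceq I$, and $\nabla^2\psi$ is $1$-Lipschitz in every dimension. Define
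$$\tilde f_0:=f_0,\qquad\tilde f_1(x):=f_1(x)+\mu r^2\,\psi\Big(\frac{x-re_1}r\Big).$$

The new objective $\tilde f$ is $\mu$-strongly convex and $2\mu$-smooth. Its Hessian has Lipschitz constant at most $p\mu/r\le\mu^2\sigma^\alpha/\Lambda_M^{\alpha+1}=M$.

The vector $\nabla\tilde f_1(x)$ is a multiple of $\nabla f_1(x)$ by a factor of at least one. The two differ only if $\|x-re_1\|>r/4$, and there $\|\nabla f_1(x)\|>\lambda$. This proves Property 1. Property 2 follows from $\|\nabla\psi\|\le1$. Finally, $\|\nabla\tilde f(pre_1)\|=c_1p\mu r$, so the distance between the minimizers lies in $[c_1pr/2,c_1pr]$.

**Case (b).** Let $\chi$ equal $1$ on $(-\infty,r/3]$, equal $0$ on $[2r/3,\infty)$, and be linear in between. Define the losses through their derivatives:
$$\tilde f_0'(x):=\mu x+\frac{p\mu r}{6(1-p)}\big(1-\chi(x)\big),\qquad\tilde f_1'(x):=\mu(x-r)+\frac{\mu r}6\chi(x).$$
Both derivatives are increasing and Lipschitz. The new objective has derivative $\mu x-\frac56p\mu r$. It is therefore quadratic, and its minimizer is at distance $pr/6$ from $pr$.

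The derivative $f_0'$ is changed only for $x>r/3$, where both versions are at least $\lambda$. The derivative $f_1'$ is changed only for $x<2r/3$, where both versions are at most $-\mu r/6\le-\lambda$. This proves Property 1. Property 2 follows from $|\tilde f_1'-\tilde f_0'|\le\frac76\mu r$. ∎

*Proof of Theorem 4.5.* Put $p:=\frac z9\sqrt{d/K}\le1/9$, and define $r$ by $2p(\mu r)^\alpha=\sigma^\alpha$. For $v\in B_1$, take $f_\xi(x)=\frac\mu2\|x-\xi\|^2$, where $\xi=rv$ with probability $p$ and $\xi=0$ otherwise. The assumptions hold, and $x^\star=prv$. Let $\mathbb P_v$ be the joint law of the method's internal randomness and its observations.

Given the history, the next observation divided by $\lambda_k$ has law $\mathcal N(a,z^2I)$ under $\mathbb P_0$. Under $\mathbb P_v$, it has law $(1-p)\mathcal N(a,z^2I)+p\,\mathcal N(a',z^2I)$, where $\|a\|,\|a'\|\le1$. The $\chi^2$-divergence of the second law from the first is
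$$p^2\big(e^{\|a-a'\|^2/z^2}-1\big)\le54p^2/z^2,$$
since $z\ge1$. Successive conditioning gives
$$\mathbb E_{\mathbb P_0}\Big[\Big(\frac{\mathrm d\mathbb P_v}{\mathrm d\mathbb P_0}\Big)^2\Big]\le e^{54Kp^2/z^2}=e^{2d/3}\le2^d.$$

A maximal $1/4$-separated subset of $B_1$ has at least $4^d$ points. For $v$ in this set, the events $\{\|\hat x-prv\|<pr/8\}$ are disjoint, so one of them has $\mathbb P_0$-probability at most $4^{-d}$. By Cauchy–Schwarz, its probability under the corresponding $\mathbb P_v$ is at most $2^{-d/2}\le1/2$. The claim follows from
$$\mu pr=2^{-1/\alpha}\sigma p^{\frac{\alpha-1}\alpha}\ge c\,\sigma\,(z^2d/K)^{\frac{\alpha-1}{2\alpha}}.\qquad∎$$
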